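# THE NUMBER OF ITERATIONS OF THE QUADRATIC METHODS FOR IDEAL CHEMICAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

## CONTENTS

I. Introduction
II. Upper Bounds
III. A Lower Bound for Every Step Rule
IV. A Lower Bound for Long Steps
V. Comparison of the Step Rules
References
Abstract

## I. INTRODUCTION

Let $n$ species be divided among phases. Write $x_j$ for the amount of species $j$, $\bar x_{\langle j\rangle}$ for the total amount in its phase, and $\hat x_j=x_j/\bar x_{\langle j\rangle}$ for its mole fraction. The chemical equilibrium problem with lower bound $\ell>0$ is

$$\text{Min } F(x)=\sum_j x_j(c_j+\log\hat x_j)\quad\text{s.t.}\quad Ax=b,\quad x_j\ge\ell. \tag{I.1}$$

We denote the feasible set by $H$ and assume that a solution $x^*$ exists.

Bigelow's Reduced Quadratic Method (RQM) [1, Section III.3] proceeds as follows. Given $y\in H$, put $g=c+\log\hat y$, and let $x$ be the point of $H$ that minimizes

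$$Q_y(z)=g\cdot z+\tfrac12\sum_j\frac{(z_j-y_j)^2}{y_j}. \tag{I.2}$$

The next iterate is

$$u=y+\alpha(x-y),\qquad 0<\alpha\le1. \tag{I.3}$$

We say that a problem has *fixed totals* if $Ax=b$ determines the total of every phase. Entropy maximization over probability vectors is an example. In this case RQM coincides with the Augmented Quadratic Method (AQM) of [1], and both are Newton's method, with the inequalities kept in the subproblem.

Bigelow shows that every step (I.3) from a nonoptimal point lowers $F$, even the full step $\alpha=1$. He proves convergence for steps bounded away from zero, and regards any constant step as adequate. He gives no rate. In this paper we ask how the number of iterations depends on the step and on the lower bound.

Let $y^{(k)}$ be the iterates, and put

$$G(y)=F(y)-F(x^*),\qquad \Delta=G(y^{(0)}),\qquad \kappa=\Delta/\ell. \tag{I.4}$$

For problems with fixed totals and large $\kappa$, we find that the worst-case number of iterations needed to halve the gap $G$ lies between the following bounds, up to absolute constant factors.

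| Step rule | At least | At most |
|---|---|---|
| Constant step $\alpha\in(0,1]$ | $1/\alpha+\alpha^2\kappa/(\log\kappa)^7$ | $(\log\log\kappa)/\alpha+\alpha^2\kappa$ |
| Exact line search | $\kappa/(\log\kappa)^5$ | $\kappa$ |
| Best possible rule | $\kappa^{1/3}/(\log\kappa)^{2/3}$ | $\kappa^{1/3}(\log\log\kappa)^{2/3}$ |

Thus, beyond $\alpha\approx\kappa^{-1/3}$, lengthening the step makes the worst case slower, and exact line search is about as slow as any of these longer steps. The first row also holds for RQM with variable totals, with $\log\kappa$ in place of $\log\log\kappa$, among problems whose total amount never exceeds $\Delta$.

The slow problems are small. We construct single-phase problems with $n$ species, in which $A$ and $c$ have polynomially bounded integer entries and $b$ has entries of $O(n)$ digits, on which the full step and exact line search both need $2^{\Omega(n)}$ iterations. The fault lies with the method, since interior-point methods solve entropy and geometric programming problems in polynomial time [2, 3].

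With fixed totals, $F/\ell$ satisfies the self-concordance inequality on $H$. The bound $O(\kappa)$ is therefore the one to be expected from the theory of damped Newton steps [2, 4]. Dvurechensky and Nesterov [5] lower it to about $\kappa^{1/2}$ for unconstrained self-concordant functions, by following a path. Cube-root bounds are known for specially designed reweighting methods [6, 7, 8], and we borrow their central idea in Section II.3.

On the other side, Newton's method is known to be slow on functions constructed for the purpose [9], and barrier methods can follow exponentially long paths [10]. In our examples the function is the ordinary free energy and the quadratic programs are solved exactly. We know of no earlier lower bound of this kind, and of no earlier determination of the dependence on $\alpha$.

## II. UPPER BOUNDS

### 1. One Iteration

Define

$$\chi(t)=t-1-\log t,\qquad \psi(t)=t\log t-t+1,\qquad K(z,y)=\sum_j y_j\,\psi(z_j/y_j).$$

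Both $\chi$ and $\psi$ are nonnegative, and $\psi(t)\le(t-1)^2$. With $g=c+\log\hat y$ we have $F(y)=g\cdot y$ and

$$F(z)=g\cdot z+K(z,y)-K(\bar z,\bar y), \tag{II.1.1}$$

where the last term is a sum over phases. Since $F$ is convex, $0\le K(\bar z,\bar y)\le K(z,y)$.

For the iteration (I.2–3), put

$$r_j=\frac{x_j-y_j}{y_j}>-1,\qquad D=g\cdot(y-x),\qquad R=\sum_j y_jr_j^2,$$

$$B=K(x^*,y)-K(\bar x^*,\bar y)\ge0.$$

With fixed totals, $B=K(x^*,y)$. The optimality condition for $x$ is

$$(g+r)\cdot(z-x)\ge0\qquad\forall\,z\in H. \tag{II.1.2}$$

**Lemma II.1.1:**

(i) $D\ge R$.

(ii) $F(y)-F(u)\ge\alpha D-K(u,y)\ge\alpha(1-\alpha)D$.

(iii) $D-R/2\le2G(y)$, and hence $R\le4G(y)$.

(iv) $r\cdot(x^*-y)\ge G(y)+B+R-D$.

**Proof:** Taking $z=y$ in (II.1.2) gives (i). Statement (ii) follows from (II.1.1), since $K(u,y)\le\alpha^2R$. With $\alpha=\frac12$ the same estimate gives $G(y)\ge D/2-R/4$, which is (iii). For (iv), take $z=x^*$ in (II.1.2), and note that $g\cdot(y-x^*)=G(y)+B$ by (II.1.1). QED.

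We shall also use Young's inequality for $\psi$. Since $e^t-1-t\le t^2$ for $t\le1$, it gives

$$t(x_j^*-y_j)\le y_j\psi(x_j^*/y_j)+y_jt^2\qquad(t\le1). \tag{II.1.3}$$

### 2. Long Steps

The argument of this section is the classical one [2], combined with the descent formula of [1, Theorem III.1.2].

Let $0<\rho\le\frac12$. Since $(t-1)^2-\psi(t)=t\chi(t)$, Lemma II.1.1 gives

$$F(y)-F(x)\ge D-K(x,y)\ge\sum_j x_j\chi(1+r_j).$$

If some $|r_j|\ge\rho$, the last sum is at least $\ell\rho^2/3$. If every $|r_j|<\rho$, then $K(x,y)\le\frac23R$, so that $F(y)-F(x)\ge D/3$. By convexity, a step $\alpha$ obtains at least the fraction $\alpha$ of these decreases. Hence

$$F(y)-F(u)\ge\begin{cases}\alpha\ell\rho^2/3&\text{if }\max_j|r_j|\ge\rho,\\ \alpha D/3&\text{otherwise.}\end{cases} \tag{II.2.1}$$

**Theorem II.2.1:** Let the problem have fixed totals, let every step lie in $[\alpha,1]$, and let $0<\varepsilon<\Delta$. Then $G(y^{(k)})\le\varepsilon$ whenever

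$$k\ge1+\bigl(12\kappa+3\log(\Delta/\varepsilon)\bigr)/\alpha .$$

With exact line search, the same bound holds with $\alpha=1$.

**Proof:** Take $\rho=\frac12$. The first case of (II.2.1) occurs at most $12\kappa/\alpha$ times. In the second case, (II.1.3) with $t=r_j$ gives $r\cdot(x^*-y)\le B+R$. By Lemma II.1.1 (iv), $G(y)\le D$, so the gap is multiplied by at most $1-\alpha/3$. Exact line search lowers $F$ at least as much as the full step does. QED.

### 3. Short Steps

For short steps we can do better, by observing the optimal value of the subproblem as well as $F$. A species whose amount grows by a large factor becomes cheaper in (I.2), and this can happen only a limited number of times. The idea is that of Christiano et al. [6], who follow the energy of an electrical flow as resistances are raised.

Fix $0<\rho\le\frac14$, and suppose that every step $\alpha_k$ is at most $\rho$. Call an iteration *regular* if $\alpha r_j\le\rho$ for all $j$, and *irregular* otherwise.

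**Lemma II.3.1:** The sum of $\alpha_k^{-2}$ over the irregular iterations is at most $7.5\,\kappa/\rho^3$.

**Proof:** Define

$$W(y)=2G(y)+\min_HQ_y-F(x^*)=3G(y)-(D-R/2).$$

By Lemma II.1.1, $G\le W\le3G$. We estimate $\min_H Q_u$ by using the old point $x$:

$$Q_u(x)-Q_y(x)=\sum_jx_j\log\frac{\hat u_j}{\hat y_j}+\frac12\sum_jy_jr_j^2\left[\frac{(1-\alpha)^2}{1+\alpha r_j}-1\right]. \tag{II.3.1}$$

For each phase put $\bar r=(\bar x-\bar y)/\bar y$. The first sum equals $\sum x_j\log(1+\alpha r_j)-\sum\bar x\log(1+\alpha\bar r)$. Now

$$\sum x_j\log(1+\alpha r_j)\le\alpha\sum y_jr_j+\alpha R,$$

$$\bar x\log(1+\alpha\bar r)\ge\alpha\bar y\,\frac{\bar r(1+\bar r)}{1+\alpha\bar r}\ge\alpha\bar y\bar r .$$

Since $\sum\bar y\bar r=\sum y_jr_j$, the first sum in (II.3.1) is at most $\alpha R$.

The bracket in (II.3.1) is nonpositive when $r_j\le0$, and is at most $-\alpha r_j/(1+\alpha r_j)$ when $r_j>0$. Let

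$$J=\sum_{r_j>0}y_jr_j^2\,\frac{\alpha r_j}{1+\alpha r_j}.$$

Then

$$W(u)-W(y)\le-2\alpha(1-\alpha)D+\alpha R-J/2\le-J/2 .$$

Thus the values of $J$ over all iterations sum to at most $6\Delta$. In an irregular iteration, $J\ge\frac45\ell\rho^3/\alpha^2$. QED.

Progress in the regular iterations is measured by

$$\Psi(y)=G(y)+K(x^*,y).$$

Relative entropy is used in a similar way by Straszak and Vishnoi [11]. Let $S\le\infty$ be an upper bound for $\sum_jz_j$ on $H$, and put $M=\min\{K(x^*,y),\,2S\}$.

**Lemma II.3.2:** In a regular iteration,

$$\Psi(u)-\Psi(y)\le\alpha\left[-\tfrac34\bigl(G(y)+B\bigr)+2\rho M\right]. \tag{II.3.2}$$

In any iteration,

$$\Psi(u)-\Psi(y)\le\alpha\left[\tfrac43M+R\right]. \tag{II.3.3}$$

**Proof:** Put $\zeta_j=r_j(x_j^*-y_j)$, $\zeta_j^-=\max(0,-\zeta_j)$, and $Z=\sum\zeta_j^-$. By (II.1.3) with $t=-r_j$, we have $Z\le K(x^*,y)+R$. Also $\zeta_j^-\le x_j^*$ if $r_j<0$, and $\zeta_j^-\le y_j+y_jr_j^2$ if $r_j\ge0$. Hence

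$$Z\le M+R. \tag{II.3.4}$$

The $j$th term of $K(x^*,u)-K(x^*,y)$ may be written in either of the forms

$$-\alpha\zeta_j+x_j^*\chi(1+\alpha r_j)=-(x_j^*-y_j)\log(1+\alpha r_j)+y_j\chi(1+\alpha r_j).$$

Since $\alpha r_j>-\frac14$, we have $\chi(1+\alpha r_j)\le\alpha^2r_j^2$.

In a regular iteration $\alpha|r_j|\le\rho$. Because $x_j^*r_j^2=y_jr_j^2+r_j\zeta_j$, the first form is at most

$$-\alpha\zeta_j+\alpha\rho|\zeta_j|+\alpha^2y_jr_j^2=-\alpha(1-\rho)\zeta_j+2\alpha\rho\,\zeta_j^-+\alpha^2y_jr_j^2 .$$

Sum over $j$, apply Lemma II.1.1 (iv) and (II.3.4), and add $G(u)-G(y)\le-\alpha(1-\rho)D$. The terms in $D$ cancel, and the coefficient of $\alpha R$ is at most $-1+4\rho\le0$. This proves (II.3.2).

In any iteration, $\log(1+\alpha r_j)$ has the sign of $r_j$ and modulus at most $\frac43\alpha|r_j|$. So the second form is at most $\frac43\alpha\zeta_j^-+\alpha^2y_jr_j^2$. Sum over $j$, use (II.3.4), and add $G(u)-G(y)\le-\frac34\alpha R$. This proves (II.3.3). QED.

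**Theorem II.3.3:** Let the problem have fixed totals, and let $\alpha_i\le\alpha\le\frac14$ for all $i$. Then

$$G(y^{(k)})\le\Delta\,\bigl(2+\log(2\kappa+2)\bigr)\exp\Bigl(2040\,\alpha^3\kappa-\tfrac14\sum_{i<k}\alpha_i\Bigr). \tag{II.3.5}$$

**Proof:** Take $\rho=\frac14$. Since $M\le K(x^*,y)=B$, a regular iteration multiplies $\Psi$ by at most $1-\alpha_i/4$. Since $R\le4G$, an irregular one multiplies it by at most $1+4\alpha_i$. By Lemma II.3.1, the irregular steps sum to at most $480\,\alpha^3\kappa$. As $\frac{17}4\cdot480=2040$, we obtain the exponential factor.

It remains to bound $\Psi(y)$ at $y=y^{(0)}$. Put $t_j=x_j^*/y_j$. Applying (II.1.1) about the optimal point $x^*$ gives

$$\sum_jy_j\chi(t_j)=K(y,x^*)\le\Delta .$$

Thus $t_j/2-1\le\chi(t_j)\le\kappa$, and $t_j\le2\kappa+2$. For $t\le1$ we have $\psi(t)\le\chi(t)$. For $t=e^s\ge1$,

$$(1+s)\chi(t)-\psi(t)=2e^s-2-2s-s^2\ge0 .$$

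Therefore $K(x^*,y)\le\Delta\,(1+\log(2\kappa+2))$. QED.

### 4. Phases of Variable Size

**Theorem II.4.1:** Suppose $\sum_jz_j\le S<\infty$ on $H$, and let $0<\varepsilon\le\min(S,\Delta)$. For any number of phases, RQM with constant step $\alpha\in(0,1]$ reaches $G\le\varepsilon$ in

$$O\left(\frac{\Delta+S+S\log(S/\ell)}{\alpha\varepsilon}+\alpha^2\kappa\,(S/\varepsilon)^5\right)$$

iterations. The implied constant is absolute.

**Proof:** Put $\rho=\varepsilon/(16S)$, and consider the iterations at which $G(y)>\varepsilon$.

Suppose first that $\alpha>\rho$. The first case of (II.2.1) occurs at most $3\kappa/(\alpha\rho^2)\le3\alpha^2\kappa/\rho^5$ times. In the second case, Lemma II.1.1 (iv) gives $G\le D+2\rho S$, so $D\ge G/2$. This case therefore occurs at most $1+(6/\alpha)\log(\Delta/\varepsilon)$ times.

Now let $\alpha\le\rho$. There are at most $7.5\,\alpha^2\kappa/\rho^3$ irregular iterations. Each raises $\Psi$ by at most $3\alpha S+\alpha R$, and the terms $\alpha R$ sum to at most $2\Delta$ by Lemma II.1.1. Each regular iteration lowers $\Psi$ by at least $\alpha(\frac34\varepsilon-4\rho S)=\alpha\varepsilon/2$. Since $0\le\Psi$ and $\Psi(y^{(0)})\le\Delta+S+S\log(S/\ell)$, the bound follows. QED.

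## III. A LOWER BOUND FOR EVERY STEP RULE

### 1. The Form of the Examples

All our examples have one phase and $\ell=1$. We specify the amounts $x_1,\dots,x_{n-1}$ as affine functions of some parameters, and add a *solvent* with amount $x_0=S-\sum_{j\ge1}x_j$. The resulting vectors form an affine set, which we take as $Ax=b$. The total is fixed at $S$.

To impose an affine inequality $f\ge0$ on the parameters, we include a species with amount $1+f$. We call it the *tracer* of $f$.

One affine function $w$ of the parameters will measure progress, and species 1 is its tracer. Choose an integer $c^\circ$ between $\log S+2$ and $\log S+3$, and put

$$c_0=0,\qquad c_1=c^\circ-E,\qquad c_j=c^\circ\quad(j\ge2).$$

Here $E$ is the reward for progress. Throughout, $\Lambda$ is a number with $\Lambda\ge\log S+3$.

**Lemma III.1.1:** Let $x,y\in H$ have $x_0,y_0\ge S/2$. Then there are *prices* $q_j$ such that, for all $z\in H$,

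$$\nabla Q_y(x)\cdot(z-x)=\sum_{j\ge1}q_j(z_j-x_j)-E\bigl(w(z)-w(x)\bigr), \tag{III.1.1}$$

$$\max(1,\,x_j/y_j)\le q_j\le\Lambda+x_j/y_j. \tag{III.1.2}$$

**Proof:** The solvent component of the gradient is $\log(y_0/S)+x_0/y_0-1$, which lies in $[-1,1]$. We may subtract it from every component, because $z$ and $x$ have the same total. This leaves

$$q_j=\log y_j+x_j/y_j-1+\theta,\qquad1\le\theta\le4 .$$

Now use $0\le\log y_j\le\log S$ and $\log y_j+x_j/y_j-1\ge\log x_j\ge0$. QED.

**Lemma III.1.2:** Suppose that $w$ takes the values $[0,T]$ on $H$, that $w(y^{(0)})=0$, and that $ET\ge100\Lambda S$. Then $S\le\Delta\le1.02\,ET$, and $G(y)>\Delta/2$ whenever $w(y)\le T/3$.

**Proof:** On nonnegative vectors of total $S$, the function $F+Ex_1$ lies between $-S\log n$ and $\Lambda S$. Since $n\le S$, it varies by at most $2\Lambda S\le ET/50$. Hence $G(y)$ differs from $E(T-w(y))$ by at most $ET/50$. QED.

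### 2. The Chain

In the first example each iteration can bring only one new species into use. The device is modelled on the chain functions used for first-order methods [12].

Given an integer $T\ge1$, put

$$\Lambda=20+\lceil4\log T\rceil,\qquad a=800\Lambda T,\qquad S=4aT^2,\qquad E=a^2/2 .$$

Then $\Lambda\ge\log S+3$ and $ET=100\Lambda S$. The parameters are $\lambda_0,\dots,\lambda_T$, with sum 1, and $w=\sum s\lambda_s$. The species are the solvent, the tracers of $w$ and of each $\lambda_s$, and $T$ *links* with amounts

$$1+a\sum_s\lambda_s\,(s-i+1)^+,\qquad1\le i\le T .$$

Thus $H$ is the simplex $\lambda\ge0$, and $x_0\ge S/2$ throughout $H$. We start at $\lambda_0=1$.

**Theorem III.2.1:** Let $x^{(k)}$ minimize $Q_{y^{(k)}}$ on $H$. Let each $y^{(k+1)}$ be any feasible point in the affine hull of $y^{(0)},x^{(0)},\dots,x^{(k)}$. Then $G(y^{(k)})>\Delta/2$ for all $k\le T/3$. For this problem $\kappa=O(T^3\log^2(2T))$.

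**Proof:** We show that if the weights $\lambda$ of $y$ are supported in $\{0,\dots,k\}$, then those of $x$ are supported in $\{0,\dots,k+1\}$. By induction this gives $w(y^{(k)})\le k$, and Lemma III.1.2 applies.

Let $V(s)$ be the value of (III.1.1) at the vertex $\lambda_s=1$. Every index in the support of $x$ minimizes $V$. We may write $V(s)=U(s)+q_s'$, where $q_s'$ is the price of the tracer of $\lambda_s$, and

$$U(s)-U(s-1)=q_1-E+a\sum_{i\le s}q_i'' ,$$

with $q_i''$ the price of link $i$. By (III.1.2), $0\le q_s'\le\Lambda+2<a/2$, and the second differences of $U$ are at least $a$.

If two minimizers of $V$ differed by two or more, then at an integer between them $U$ would lie at least $a/2$ below its chord. The value of $V$ there would be less than the minimum. So the support of $x$ lies within two consecutive integers.

Suppose it contains some $s\ge k+2$. Then all of it lies above $k$, so link $k+1$ has amount at least $1+a$ in $x$. Its amount in $y$ is 1. Therefore $q_{k+1}''\ge a$, and

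$$V(s)-V(s-1)\ge a^2-E-a/2>0,$$

a contradiction. QED.

**Corollary III.2.2:** On the problem with $T=1$, the constant step $\alpha$ needs more than $1/(3\alpha)$ iterations to halve the gap.

**Proof:** We have $w(y^{(k)})\le1-(1-\alpha)^k\le k\alpha$. QED.

## IV. A LOWER BOUND FOR LONG STEPS

### 1. The Idea

If the quadratic program raises a species from 1 to $1+a$, it charges about $a$ per mole for it, whereas the true logarithmic term is about $\log a$. Such a *pulse* involves little material, but it blocks any direction that would produce much more of that species. We call these species *gates*.

The chain used each of its species once. With long steps, a gate soon returns to its lower bound and can be used again. We attach gates to the facets of two Klee–Minty cubes [13], and let a clock pulse them in turn. The method is then compelled to creep along a path that winds through both cubes.

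### 2. The Problem

Fix $\alpha\in(0,1]$ and an integer $d\ge1$. For an integer $P\ge\max(2,1/\alpha)$, put

$$N=4d+8,\qquad\Lambda=10(N+\lceil\log P\rceil),\qquad a=10^5NP\Lambda,\qquad\mu=144Na,$$

$$E=4Na^2,\qquad T=2^{d+1}P,\qquad S=24NP\mu T .$$

One checks directly that $a\mu=36E$, $\Lambda\ge\log S+3$, and $ET\ge100\Lambda S$. We require

$$(1-\alpha)^{P-1}(a+\mu/\alpha)\le1. \tag{IV.2.1}$$

When $\alpha=1$ we may take $P=2$. In general $a+\mu/\alpha$ is bounded by a fixed polynomial in $N$ and $P$, so we may take

$$P=\lceil C\alpha^{-1}\log(N/\alpha)\rceil \tag{IV.2.2}$$

for a suitable absolute constant $C$.

**The waves.** For $0\le i\le d$, let $L_i=2^{i+1}P$, and let $\omega_i(t)$ be the distance from $t$ to the nearest multiple of $4L_i$. For $s\in\{2P,4P\}$ and $1\le i\le d$, put

$$\varphi_{s,i}(t)=\omega_i(t+s)-L_i .$$

Then $|\varphi_{s,i}(t)|$ is the distance from $t+s$ to the nearest odd multiple of $L_i$, and

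$$\omega_{i-1}(t+s)=L_i-|\varphi_{s,i}(t)|. \tag{IV.2.3}$$

The wave $\omega_0$ has period $8P$, and $\omega_d(t)=t$ for $0\le t\le2T$.

**The clock and the cubes.** The clock consists of parameters $\lambda_j$, indexed by the residues modulo $8P$, with sum 1. Further parameters are $w$, and $z_{s,i}$ for $s\in\{2P,4P\}$ and $1\le i<d$. Put

$$z_{s,0}=\sum_j\lambda_j\,\omega_0(j+s),\qquad z_{s,d}=w+s,$$

$$f_{s,i,\sigma}=L_i-z_{s,i-1}+\sigma(z_{s,i}-L_i)\qquad(1\le i\le d,\ \sigma=\pm1).$$

By means of tracers we impose

$$w\ge0,\qquad T-w\ge0,\qquad\lambda_j\ge0,\qquad f_{s,i,\sigma}\ge0 .$$

For each $s$, the last inequalities are those of a Klee–Minty cube.

**The gates.** Each gate $\gamma$ has a set $\Pi_\gamma$ of residues modulo $8P$, a *height* $h_\gamma$, and the amount

$$1+a\sum_{j\in\Pi_\gamma}\lambda_j+\mu h_\gamma .$$

There are two kinds.

(a) There is a *cube gate* for each $\gamma=(s,i,\sigma,\nu)$ with $0\le\nu<P$. Its set $\Pi_\gamma$ consists of the residues $j\equiv-\nu\pmod P$. Its height is a new parameter, on which we impose, again by tracers,

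$$2h_\gamma-f_{s,i,\sigma}\ge0,\qquad h_\gamma-\sigma(z_{s,i}-L_i)-\nu\ge0 .$$

(b) There is a *clock gate* for each residue $\nu$ modulo $8P$. Here $\Pi_\gamma=\{\nu\}$ and $h_\gamma=\sum_j\lambda_j\,\beta(j-\nu)$, where $\beta$ has period $8P$ and

$$\beta(j)=\min(j,\,7P-j)^+\qquad(0\le j<8P).$$

Heights are nonnegative on $H$. There are $NP$ gates and at most $3NP$ tracers, so $n\le4NP+1$.

**The path.** For each integer $t$ with $0\le t\le T$, let $v(t)$ be the composition given by

$$\lambda_t=1,\qquad w=t,\qquad z_{s,i}=\omega_i(t+s),\qquad h_\gamma=h_\gamma(t).$$

Here $h_\gamma(t)=(\sigma\varphi_{s,i}(t)+\nu)^+$ for a cube gate, and $h_\gamma(t)=\beta(t-\nu)$ for a clock gate. These formulas define $h_\gamma(t)$ for all integers $t$.

By (IV.2.3), $f_{s,i,\sigma}=2(\sigma\varphi_{s,i}(t))^+$ at $v(t)$, so all the imposed inequalities hold. Every species but the solvent has amount at most $3\mu T$, so the solvent has amount at least $S/2$. Thus $v(t)\in H$. We start at $y^{(0)}=v(0)$, and Lemma III.1.2 applies.

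Say that gate $\gamma$ *pulses* at time $t$ if the residue of $t$ is in $\Pi_\gamma$. The path has the following properties.

1. Each $h_\gamma(t)$ is an integer in $[0,2T]$, and changes by at most 1 when $t$ does. Each tracer changes by at most 4.
2. The pulses of a gate are at least $P$ apart. At most $N$ gates pulse at any time.
3. At any time, each positive integer is the height of at most $4d+2\le N$ gates.
4. If $h_\gamma(t-1)=0<h_\gamma(t)$, then $\gamma$ pulses at time $t-1$.

Only the last needs comment, and only for cube gates. In that case $\sigma\varphi_{s,i}$ equals $-\nu$ at time $t-1$ and is rising, so it vanishes at time $t-1+\nu$. All zeros of $\varphi_{s,i}$ are multiples of $P$.

### 3. Shut Gates

Say that a gate is *shut* at time $t$ if it pulses at $t$ and has height zero at the times $t-P+1,\dots,t$. The next lemma says that a feasible point which does not raise a shut gate lies behind $v(t)$, by an amount that controls how far any gate or tracer can have fallen.

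**Lemma IV.3.1:** Let $1\le t\le T$. Take any feasible point, and let $\Gamma$ be the sum of its heights $h_\gamma$ over the gates shut at time $t$. Then there is an $X\ge0$ such that:

(i) $t-w\ge X-12\Gamma$;

(ii) $1-\lambda_t\le X$, and $h_\gamma\ge h_\gamma(t)-X$ for every gate;

(iii) each tracer is at most $4X$ below its amount in $v(t)$.

**Proof:** Represent the residues as $t+j$ with $-2P<j\le6P$, and put

$$b_-=\sum_{j<0}|j|\,\lambda_{t+j},\qquad b_+=\sum_{j>0}j\,\lambda_{t+j},\qquad X=b_-+6\Gamma .$$

The clock gate $\nu\equiv t$ is shut. Its height is at least $b_+/6$, because $\beta(j)\ge j/6$ for $1\le j\le6P$.

Call the pair $(s,i)$ *settled* if $\varphi_{s,i}$ has no zero in the open interval $(t-2P,t)$. All zeros are multiples of $2P$, and no two of these functions have a common zero. So at most one of the $2d$ pairs is unsettled.

Let $(s,i)$ be settled. Choose $\sigma$ so that $\sigma\varphi_{s,i}\le0$ on $[t-2P,t]$, and choose $\nu\equiv-t\pmod P$ with $0\le\nu<P$. Every zero of $\varphi_{s,i}$ is at most $t-2P$ or at least $t+\nu$. Hence $|\varphi_{s,i}|\ge\nu$ at the times $t-P+1,\dots,t$, and the gate $\gamma=(s,i,\sigma,\nu)$ is shut.

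Put $\delta_{s,i}=z_{s,i}-\omega_i(t+s)$. Since $f_{s,i,\sigma}$ vanishes at $v(t)$, its value at our point is $\sigma\delta_{s,i}-\delta_{s,i-1}$. Therefore

$$|\sigma\delta_{s,i}-\delta_{s,i-1}|\le2h_\gamma. \tag{IV.3.1}$$

Let $\Gamma_s$ be the sum of these heights over the settled pairs of cube $s$. Then

$$b_++2\Gamma_{2P}+2\Gamma_{4P}\le6\Gamma. \tag{IV.3.2}$$

In at least one cube $s$, every pair is settled. Let $\tau$ be the product of the signs $\sigma$ chosen for it. By (IV.2.3), on the interval $[t-2P,t]$ the increments of $\omega_{i-1}(\cdot+s)$ are $\sigma$ times those of $\omega_i(\cdot+s)$. Those of $\omega_d(\cdot+s)$ are the increments of time. Thus

$$\omega_0(t+j+s)-\omega_0(t+s)=\tau j\qquad(-2P<j\le0),$$

and so $|\delta_{s,0}+\tau b_-|\le b_+$. On the other hand, (IV.3.1) gives $|\delta_{s,0}-\tau\delta_{s,d}|\le2\Gamma_s$, and $\delta_{s,d}=w-t$. Hence

$$|w-t+b_-|\le b_++2\Gamma_s\le6\Gamma. \tag{IV.3.3}$$

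This proves (i).

We next claim that $|\delta_{s',i}|\le X$ in both cubes $s'$, for all $i$. Start from $|\delta_{s',0}|\le b_-+b_+$, and apply (IV.3.1) for increasing $i$, as long as the pairs are settled. By (IV.3.2), the claim holds for the indices so reached.

If an unsettled pair is met, then $s'\ne s$. We reach the remaining indices by descending from $\delta_{s',d}=w-t$. For these, (IV.3.3) gives

$$|\delta_{s',i}|\le b_-+b_++2\Gamma_s+2\Gamma_{s'}\le X .$$

Now $1-\lambda_t\le b_-+b_+\le X$, and the height of a clock gate differs from $h_\gamma(t)$ by at most $b_-+b_+$. For a cube gate,

$$h_\gamma\ge\bigl(\sigma(z_{s,i}-L_i)+\nu\bigr)^+\ge h_\gamma(t)-X .$$

This proves (ii). Statement (iii) follows by inserting these bounds in the formulas for the tracers. QED.

### 4. The Iterates

**Theorem IV.4.1:** Apply RQM, or equivalently AQM, to the problem of Section IV.2, with any steps in $[\alpha,1]$. For $1\le t\le T$, the quadratic program at $y^{(t-1)}$ has the solution $v(t)$. Consequently $G(y^{(k)})>\Delta/2$ for all $k\le T/3$.

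**Proof:** We use induction on $t$. By the inductive hypothesis, $y=y^{(t-1)}$ is an average of earlier points of the path:

$$y=\sum_{j=1}^tp_j\,v(t-j),\qquad\sum_{j>i}p_j\le(1-\alpha)^i\quad(i\ge1). \tag{IV.4.1}$$

In particular $p_1\ge\alpha$, and $\sum jp_j\le1/\alpha\le P$. We apply Lemma III.1.1 with $x=v(t)$. The first task is to estimate the ratios $x_j/y_j$.

For a tracer, property 1 gives a ratio of at most $1+4P\le5P$.

A shut gate has amount 1 at the times $t-P+1,\dots,t-1$. At time $t-j$ with $j\ge P$, its amount is at most $1+a+\mu(j-P+1)$. By (IV.4.1) and (IV.2.1),

$$y_\gamma\le1+(1-\alpha)^{P-1}(a+\mu/\alpha)\le2 .$$

So the price of a shut gate is at least $a/2$.

For upper bounds on the ratio of a gate, we distinguish cases by its height $h=h_\gamma(t)$.

- If $h=0$, the ratio is at most $1+a$ when the gate pulses, and at most 1 otherwise.
- If $h=1$, then by property 4 the amount at time $t-1$ was at least $a$. Thus $y_\gamma\ge\alpha a$, and the ratio is at most $2\mu P/a=288NP$.
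- If $h\ge2$, put $i=\lfloor h/2\rfloor\ge h/3$. The amounts at the preceding $i$ times are at least $\mu h/2$, and their total weight is at least $1-(1-\alpha)^i\ge\alpha i/(1+\alpha i)$. Since $x_\gamma\le2\mu h$, the ratio is at most $4+12P/h$.

Set aside the gates that pulse at time $t$ with height zero. There are at most $N$ of them, each with price at most $2a$, and they include the shut gates. By property 3, the prices of the remaining gates sum to at most

$$NP(\Lambda+4)+288N^2P+12NP\log(2T)\le50NP\Lambda .$$

Now take any feasible point, with $X$ and $\Gamma$ as in Lemma IV.3.1. We bound the terms of (III.1.1) from below.

The amount of a gate that was set aside exceeds its amount in $v(t)$ by at least $\mu h_\gamma-aX$. These gates contribute at least

$$\tfrac12a\mu\Gamma-2Na^2X=18E\Gamma-2Na^2X .$$

Each remaining gate falls by at most $(a+\mu)X\le145NaX$. Together they contribute at least

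$$-145Na\cdot50NP\Lambda\,X\ge-Na^2X .$$

The tracers contribute at least

$$-3NP(\Lambda+5P)\cdot4X\ge-Na^2X .$$

Finally, the reward term is $E(t-w)\ge E(X-12\Gamma)$.

Since $E=4Na^2$, the total is at least $6E\Gamma\ge0$. Thus $v(t)$ satisfies (II.1.2). It is the only solution, because $Q_y$ is strictly convex. This completes the induction.

It follows that $w(y^{(k)})\le k$, and Lemma III.1.2 gives the last assertion. QED.

**Corollary IV.4.2:** For each $d\ge1$ there are a single-phase problem (I.1), with fixed total, $\ell=1$ and $n\le32d+65$, and a starting point, for which the full step needs more than $2^d$ iterations to halve the gap. So does exact line search over the feasible part of the ray from $y$ through $x$. The entries of $A$ and $c$ are integers bounded by a polynomial in $d$, and those of $b$ and $y^{(0)}$ are integers of $O(d)$ digits.

**Proof:** Take $\alpha=1$ and $P=2$, so that $T/3>2^d$. The statement about the full step is Theorem IV.4.1.

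Consider the segment from $v(t-1)$ to $v(t)$. The derivative of $F$ along it is

$$-E+\sum_{j\ge1}\bigl(c^\circ+\log(x_j/x_0)\bigr)\bigl(v_j(t)-v_j(t-1)\bigr).$$

In each term the first factor lies in $[0,\Lambda]$, and the second has modulus at most $2\mu$. The sum therefore has modulus at most $8NP\Lambda\mu<E/100$, and $F$ decreases along the whole segment. Beyond $v(t)$, the parameter $\lambda_{t-1}$ is negative. So exact line search chooses the full step every time.

It remains to write down $Ax=b$. The parameters $w$ and $\lambda_j$ are read from their tracers. We then have $z_{s,i}=z_{s,i-1}+f_{s,i,1}$, and the height of each cube gate is read from its second tracer. Thus each parameter is an affine function of the amounts, with integer coefficients of size $O(P)$.

Substitute these functions into the formulas for the gates and tracers, adjoin $\sum\lambda_j=1$ and $\sum x_j=S$, and discard dependent equations. The coefficients are integers of size $O(\mu P)$, and the constant terms have $O(d)$ digits. QED.

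## V. COMPARISON OF THE STEP RULES

### 1. The Worst Case

We now regard $\kappa$ as a prescribed upper bound for $\Delta/\ell$. For a given step rule, let $I(\kappa)$ be the largest number of iterations needed to halve the gap, over all problems with fixed totals and all starting points that obey this bound.

**Theorem V.1.1:** There are absolute positive constants $C_1,C_2,\kappa_0$ such that the following hold for $\kappa\ge\kappa_0$.

(i) For every constant step $\alpha\in(0,1]$,

$$C_1\left(\frac1\alpha+\frac{\alpha^2\kappa}{(\log\kappa)^7}\right)\le I(\kappa)\le C_2\left(\frac{\log\log\kappa}\alpha+\alpha^2\kappa\right).$$

(ii) For exact line search, $C_1\kappa/(\log\kappa)^5\le I(\kappa)\le C_2\kappa$.

(iii) For every step rule, $I(\kappa)\ge C_1\kappa^{1/3}/(\log\kappa)^{2/3}$. For the constant step $\alpha=(\log\log\kappa/\kappa)^{1/3}$, we have $I(\kappa)\le C_2\kappa^{1/3}(\log\log\kappa)^{2/3}$.

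(iv) Statement (i) holds for RQM, with $\log\kappa$ in place of $\log\log\kappa$, if we admit instead all problems with $\sum_jz_j\le\Delta$ on $H$, whether or not their totals are fixed.

**Proof:** The upper bound in (i) follows from Theorem II.3.3 when $\alpha\le\frac14$, and from Theorem II.2.1 otherwise. It implies the upper bound in (iii). That in (ii) is Theorem II.2.1, and that in (iv) is Theorem II.4.1 with $S=\Delta$ and $\varepsilon=\Delta/2$.

The term $1/\alpha$ in the lower bound of (i) comes from Corollary III.2.2. It is the larger term when $\alpha\le\kappa^{-1/3}$, so suppose $\alpha>\kappa^{-1/3}$. Consider the problems of Section IV.2, with $P$ given by (IV.2.2). Their initial gaps are at most

$$\Delta_d=1.02\,ET=O(N^3P^2\Lambda^2T),$$

and the ratio $\Delta_{d+1}/\Delta_d$ is bounded by an absolute constant.

If $\Delta_1>\kappa$, then $\kappa=O(\alpha^{-3}\log^5\kappa)$, and the term $1/\alpha$ again suffices. Otherwise take the largest $d$ with $\Delta_d\le\kappa$. Then $N$, $\Lambda$ and $\alpha P$ are all $O(\log\kappa)$. Hence $T$ is at least a constant multiple of $\alpha^2\kappa/(\log\kappa)^7$, and Theorem IV.4.1 applies.

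The same choice of $d$, with $P=2$, gives the lower bound in (ii) by Corollary IV.4.2. The lower bound in (iii) is Theorem III.2.1, with the largest admissible $T$. All the examples have $S\le\Delta$, so they also serve for (iv). QED.

### 2. Remarks

Section II uses only that $H$ is closed and convex and lies in $\{x_j\ge\ell\}$. It therefore covers unequal lower bounds, with $\ell$ the least of them, and additional convex constraints.

The lower bounds are active along the path of Section IV, but they do not greatly change the optimal value. Without them we still have $w\le T+1$, so the minimum of $F$ falls by at most $E+ET/50$, while $\Delta$ is about $ET$.

An iteration in this paper is one quadratic program, so our counts are not directly comparable with those of [5–8], which count linear systems. We have proved nothing about the linear methods of [1], about AQM with variable totals, or about either quadratic method without lower bounds. Bigelow's question whether the quadratic methods save iterations over the linear ones is thus settled on one side only: Theorem V.1.1 gives the worst case with which the linear methods would have to be compared.

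## ABSTRACT

We determine, up to logarithmic factors, the worst-case number of iterations that Bigelow's quadratic methods need to halve the free-energy gap of an ideal chemical equilibrium problem with lower bounds and fixed phase totals. Let $\kappa$ be the initial gap divided by the lower bound. A constant step $\alpha\in(0,1]$ needs $1/\alpha+\alpha^2\kappa$ iterations, and exact line search needs $\kappa$. The best step rule needs $\kappa^{1/3}$, and a short constant step attains this. For the reduced method, the law for constant steps extends to variable phase totals when the total amount is at most the initial gap. The full step and exact line search can need a number of iterations exponential in the number of species, on single-phase problems with lower bounds and data of polynomial length.
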